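# Probability of Root Cause: An Individual-Level Identity and a Short Proof of Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of root cause (PRC) measures how likely it is that a set of variables started the causal process behind an observed outcome. Lu, Geng, Li and Xie (2026) identified it under monotonicity, no confounding and cross-world independence, by computing joint distributions of up to three potential outcomes of each variable. We give a short, self-contained proof of their full theorem that avoids these computations. Their formula is a polynomial in risk ratios. When each ratio is replaced by the corresponding potential outcome, at most one term survives, and the polynomial equals the individual's root-cause indicator. The theorem follows by taking a conditional expectation. The same argument reduces their double sum to a single sum.

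**Keywords:** Causes of effects; Identification; Monotonicity; Potential outcomes; Probability of root cause

## 1 Introduction

When a machine fails or a patient develops a symptom, several abnormal events have usually occurred, and one wants to know which of them set the others in motion. Lu et al. (2026) formalized this question through the probability of root cause (PRC). Their main result, Theorem 4.1, expresses the PRC in terms of the observed distribution. Three bodies of work bear on its proof.

The first concerns probabilities of causation. With one binary cause, monotonicity and no confounding reduce the probability of necessity to one minus a risk ratio (Pearl, 1999; Tian and Pearl, 2000). Lu et al. (2023) treated several causes that affect one another, and Li et al. (2024) several outcomes. The proof of Lu et al. (2026, Appendix C), the only one we know for the PRC, belongs to this line. It simplifies the root-cause event by monotonicity, splits it over counterfactual trajectories, and factorizes each piece into joint probabilities of two or three potential outcomes. These are evaluated in three separate calculations and then divided by the probability of the evidence.

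The second concerns counterfactuals in structural models. Balke and Pearl (1994) described an individual by one response function per variable, and Maiti et al. (2025) developed general reductions of counterfactual queries under monotonicity. Closest to our argument, Zhou and Sun (2026, Theorem 1(i) and §3.1) showed that independent response functions remain independent given a complete record. They also noted that, for monotone binary responses, the posterior success probabilities are risk ratios. Their targets are posterior total and mediated effects. Our Property 2 is a product-moment version of their observation, and we prove it directly.

The third is the representation of probabilities by multilinear polynomials, used by Darwiche (2000) for Bayesian networks and by Zhou and Sun (2026) for attribution bounds. We borrow this viewpoint.

In this paper, we show that the PRC formula, read as a polynomial in potential outcomes, holds exactly for each individual. The only probability calculation then left is a ratio of two products. Section 2 fixes notation and Section 3 recalls the definition of the PRC. Section 4 states the theorem and the two properties that imply it. Section 5 gives two examples and Section 6 concludes. The proofs are in the appendices and rely on no result of the papers above.

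## 2 Notation and Preliminaries

Let $X=(X_1,\dots,X_p)$ be binary causes in topological order, followed by a binary outcome $Y$, which we also call $X_{p+1}$. Write $\overline X_i=(X_1,\dots,X_{i-1})$, let $\preceq$ be the coordinatewise order, and let $W_{V=v}$ be the potential outcome of $W$ when $V$ is set to $v$. For $z\in\{0,1\}^p$, define the response functions

$$
F_i(z)=(X_i)_{\overline X_i=\overline z_i},\qquad 1\le i\le p+1 .
$$

Thus $F_i(z)$ is a binary random variable that depends on $z$ only through $z_1,\dots,z_{i-1}$.

As in Lu et al. (2026), we adopt the consistency and composition axioms (Pearl, 2009). Together with the ordering, they say that potential outcomes are obtained by recursive substitution. For $S\subseteq\{1,\dots,p\}$, the vector $X_{X_S=s}$ is the unique solution $z$ of the triangular system

$$
z_S=s,\qquad z_i=F_i(z)\quad(i\notin S,\ i\le p), \tag{1}
$$

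and $Y_{X_S=s}=F_{p+1}(z)$. The case $S=\emptyset$ gives the observed variables.

## 3 Root Cause at the Individual Level

Fix a nonempty candidate set $K\subseteq\{1,\dots,p\}$, and put

$$
k=\min K,\qquad A=\{i\notin K: 1\le i<\max K\},\qquad D=\{i\notin K: k<i\le p\}.
$$

In the notation of Lu et al. (2026), $A=\overline{\mathcal K}\cup\hat{\mathcal K}$ and $D=\hat{\mathcal K}\cup\underline{\mathcal K}$. Each individual determines three maps,

$$
G(a)=X_{X_K=a},\qquad g(a)=Y_{X_K=a}=F_{p+1}(G(a)),\qquad h(b)=(X_K)_{X_A=b}.
$$

The map $g$ records how the outcome responds to the candidates. The composition $g\circ h$ is the nested counterfactual that records how it responds to $X_A$ through the candidates.

**Definition 1** (Lu et al., 2026). Let $\mathcal C$ be the indicator that $g$ is not constant (the cause condition). Let $\mathcal R$ be the indicator that $g\circ h$ is constant (the root condition). For evidence $E=e$ with $E\subseteq(X,Y)$,

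$$
\operatorname{PRC}(X_K\Rightarrow Y\mid E=e)=\mathbb E(\mathcal C\mathcal R\mid E=e).
$$

If $A=\emptyset$, the domain of $h$ is a single point, which we denote by $0$. Then $h(0)=X_K$ and $\mathcal R=1$, in agreement with their convention.

## 4 Identifiability by Substitution

We use the three assumptions of Lu et al. (2026).

**Assumption 1** (Monotonicity). For $k\le i\le p+1$, $F_i(z)\le F_i(z')$ whenever $z\preceq z'$.

**Assumption 2** (No confounding). For every $i$ and $z$, $F_i(z)$ is independent of $\overline X_i$.

**Assumption 3** (Cross-world independence). For all $z^{(1)},\dots,z^{(p+1)}$, the variables $F_1(z^{(1)}),\dots,F_{p+1}(z^{(p+1)})$ are mutually independent.

Assumption 1 places no restriction on the variables before $X_k$. Assumption 3 involves one potential outcome per variable, so it holds in particular when the entire response functions are independent. Section 5.2 shows that its arguments must be allowed to differ.

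Let $\pi_i(z)=\Pr\{F_i(z)=1\}$. Assumption 2 and consistency give

$$
\pi_i(z)=\Pr(X_i=1\mid \overline X_i=\overline z_i) \tag{2}
$$

whenever the right side is defined. The original statement takes for granted that the conditional probabilities it displays are defined. We need this only to read $\pi_i$ as an observed quantity through (2). All evidence is assumed to have positive probability.

For a record $(X,Y)=(x,1)$, set $x_{p+1}=1$ and define the risk ratios

$$
r_i(z)=x_i\,\frac{\pi_i(z)}{\pi_i(x)},
$$

with $r_i(z)=0$ when $x_i=0$. For an array $t=\{t_i(z)\}$, define the polynomial

$$
\begin{aligned}
\Phi(t)=\sum_{(x^*,x')}&\bigl[t_{p+1}(x')-t_{p+1}(x^*)\bigr]\prod_{i\in K}\Bigl\{(1-x_i')+(2x_i'-1)\,t_i(x'')\Bigr\}\\
&\times\prod_{i\in D}\Bigl\{(1-x_i')(1-x_i^*)+(2x_i'-1)(1-x_i^*)\,t_i(x')+x_i'(2x_i^*-1)\,t_i(x^*)\Bigr\}.
\end{aligned}\tag{3}
$$

The sum runs over binary vectors $x^*\preceq x'\preceq x$ with $x^*_K=0$ and $x_i^*=x_i'=x_i$ for $i<k$. The vector $x''$ equals $x'$ on $K$ and $0$ elsewhere.

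**Theorem 1** (Lu et al., 2026, Theorem 4.1).

(a) *For any evidence $E=e$ with $E\subseteq(X,Y)$,*

$$
\operatorname{PRC}(X_K\Rightarrow Y\mid E=e)=\sum_{(x,y)}\operatorname{PRC}(X_K\Rightarrow Y\mid X=x,Y=y)\Pr(X=x,Y=y\mid E=e).
$$

(b) *Under Assumptions 1–3,*

$$
\operatorname{PRC}(X_K\Rightarrow Y\mid X=x,Y=1)=\Phi(r).
$$

(c) *Let $\tilde X=1-X$ and $\tilde Y=1-Y$. Then*

$$
\operatorname{PRC}(X_K\Rightarrow Y\mid X=x,Y=0)=\operatorname{PRC}(\tilde X_K\Rightarrow \tilde Y\mid \tilde X=1-x,\tilde Y=1).
$$

*Under Assumptions 1–3, the right side is given by* (b) *applied to $(\tilde X,\tilde Y)$.*

By (2), $\Phi(r)$ is term for term equation (8) of Lu et al. (2026), so the theorem identifies the PRC for every $K$ and all evidence. It follows from two properties, in which $O$ denotes the event $\{X=x,Y=1\}$.

**Property 1** (Individual-level identity). *Under Assumption 1, $\mathcal C\mathcal R=\Phi(F)$ for every individual in $O$.*

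**Property 2** (Substitution). *Under Assumptions 1–3, if $I\subseteq\{k,\dots,p+1\}$ and $z^{(i)}\preceq x$ for $i\in I$, then*

$$
\mathbb E\Bigl\{\prod_{i\in I}F_i(z^{(i)})\Bigm| O\Bigr\}=\prod_{i\in I}r_i(z^{(i)}).
$$

Property 1 involves no probability. Property 2 says that averaging over $O$ replaces $F$ by $r$ in each monomial of $\Phi$. They are proved in Appendices A and B, and the theorem is deduced in Appendix C.

The same method gives a shorter formula. Write $\beta(1;u)=u$ and $\beta(0;u)=1-u$, and let $z^\circ$ equal $z$ on $K$ and $0$ elsewhere.

**Corollary 1.** *Under Assumptions 1–3, $\operatorname{PRC}(X_K\Rightarrow Y\mid X=x,Y=1)$ equals*

$$
\sum_{z}r_{p+1}(z)\Bigl[\prod_{i\in K}\beta\bigl(z_i;r_i(z^\circ)\bigr)-\mathbf 1(z_K=0)\Bigr]\prod_{i\in D}\beta\bigl(z_i;r_i(z)\bigr), \tag{4}
$$

*where the sum runs over $z\preceq x$ with $z_i=x_i$ for $i<k$.*

If $x$ has $m$ ones in $K$ and $n$ ones in $D$, then (3) has $2^m3^n$ summands and (4) has $2^{m+n}$.

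## 5 Numerical Examples

### 5.1 A candidate set with a gap

Let $p=3$ and $K=\{1,3\}$, so that $A=D=\{2\}$. Take independent $U_i$ uniform on $\{1,\dots,i+1\}$, and let

$$
F_i(z)=\mathbf 1(U_i\le 1+z_1+\dots+z_{i-1}),\qquad i=1,\dots,4 .
$$

For $x=(1,1,1)$ we have $r_i(z)=(1+z_1+\dots+z_{i-1})/i$. The event $O$ consists of the 24 equally likely types with $U_i\le i$ for all $i$.

**Table 1.** The nonzero summands of $\Phi(r)$.

| $x^*$ | $x'$ | $r_4(x')-r_4(x^*)$ | Product of braces | Summand |
|---|---|---|---|---|
| $(0,0,0)$ | $(1,1,0)$ | $1/2$ | $1/6$ | $2/24$ |
| $(0,0,0)$ | $(1,1,1)$ | $3/4$ | $1/3$ | $6/24$ |
| $(0,1,0)$ | $(1,1,0)$ | $1/4$ | $1/6$ | $1/24$ |
| $(0,1,0)$ | $(1,1,1)$ | $1/2$ | $1/3$ | $4/24$ |

The summands in Table 1 add to $13/24$, and (4) gives $11/12-3/8=13/24$. Directly from Definition 1, $X_K$ is a root cause for a type in $O$ exactly when

$$
1+\mathbf 1(U_2=1)<U_4\le 3+\mathbf 1(U_3\le 2).
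$$

For $U_4=2,3,4$ there are $3$, $6$ and $4$ such types, again 13 of the 24.

### 5.2 The role of cross-world independence

Identification fails if Assumption 3 is required only for equal arguments $z^{(1)}=\dots=z^{(p+1)}$. Let $p=2$, $K=\{2\}$, and let $X_1,T,B_0,B_1$ be independent fair bits. Put

$$
(X_2)_{X_1=1}=T,\qquad (X_2)_{X_1=0}=T\{X_1B_1+(1-X_1)B_0\},\qquad Y_{00}=Y_{01}=0,\qquad Y_{11}=1 .
$$

Consider the two models with $Y_{10}=B_1$ and $Y_{10}=1-B_1$. The observed $X$ is a function of $(X_1,T,B_0)$, so they give the same distribution of $(X,Y)$. Both satisfy Assumptions 1 and 2, and Assumption 3 for equal arguments. For the record $(1,1,1)$, however, $O=\{X_1=T=1\}$ and $\mathcal C\mathcal R=B_1(1-Y_{10})$ on $O$. The PRC is $0$ in the first model and $1/2$ in the second.

## 6 Discussion

The proof explains the shape of the identification formula. Each brace in (3), evaluated at $F$, tests whether the proposed counterfactual values obey the response function of one variable. Monotonicity makes this test affine in that variable's potential outcomes, so their joint distribution never has to be computed. Cross-world independence enters only in Property 2, and no confounding only in (2).

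The method identifies any other attribution measure whose indicator is, on $O$, a linear combination of the products in Property 2. Without monotonicity the tests are no longer affine in general. It would be useful to know whether the methods of Zhou and Sun (2026) then yield tractable sharp bounds for the PRC.

## References

Balke, A. and Pearl, J. (1994). Counterfactual probabilities: Computational methods, bounds and applications. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.6784.

Darwiche, A. (2000). A differential approach to inference in Bayesian networks. *Proceedings of the Conference on Uncertainty in Artificial Intelligence*.

Li, W., Lu, Z., Jia, J., Xie, M. and Geng, Z. (2024). Retrospective causal inference with multiple effect variables. *Biometrika* 111, 573–589.

Lu, Z., Geng, Z., Li, W. and Xie, M. (2026). Probability of root cause: A counterfactual definition and its identification. arXiv:2605.11776.

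Lu, Z., Geng, Z., Li, W., Zhu, S. and Jia, J. (2023). Evaluating causes of effects by posterior effects of causes. *Biometrika* 110, 449–465.

Maiti, A., Plecko, D. and Bareinboim, E. (2025). Counterfactual identification under monotonicity constraints. *Proceedings of the AAAI Conference on Artificial Intelligence* 39(25). doi:10.1609/aaai.v39i25.34888.

Pearl, J. (1999). Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese* 121, 93–149.

Pearl, J. (2009). *Causality: Models, Reasoning, and Inference*, 2nd edition. Cambridge University Press.

Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28, 287–313.

Zhou, L. and Sun, X. (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

## Appendix A. Proof of Property 1

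Fix an individual in $O$. We show that $\mathcal C\mathcal R$ and $\Phi(F)$ both equal $g(h(0))-g(0)$. The first of these equalities is the opening reduction of Lu et al. (2026, Appendix C), written as a difference.

*The indicator.* The maps $G$, $g$ and $h$ are nondecreasing, by induction along (1). Indeed, each coordinate before $k$ is either set or unaffected by the intervention, and each remaining coordinate is either set or a nondecreasing function of its predecessors.

Consistency gives $h(x_A)=x_K$, $G(x_K)=x$ and $g(x_K)=1$. Thus $g$ and $g\circ h$ are nondecreasing binary functions that attain the value $1$. Such a function is constant exactly when its value at $0$ is $1$. Hence $\mathcal C=1-g(0)$ and $\mathcal R=g(h(0))$. Since $g(0)\le g(h(0))$,

$$
\mathcal C\mathcal R=g(h(0))-g(0). \tag{5}
$$

*The polynomial.* Put $t=F$ in (3). For $i\in K$, the brace is the indicator of

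$$
x_i'=F_i(x''). \tag{6}
$$

For $i\in D$, the brace equals $1-F_i(x')$, $F_i(x')-F_i(x^*)$ or $F_i(x^*)$, according as $(x_i^*,x_i')$ is $(0,0)$, $(0,1)$ or $(1,1)$. Because $F_i(x^*)\le F_i(x')$, it is the indicator of

$$
x_i^*=F_i(x^*)\quad\text{and}\quad x_i'=F_i(x'). \tag{7}
$$

For $i<k$, (7) holds automatically, since $x^*$ and $x'$ agree with the observed $x$ before $k$.

These equations are instances of (1). Equations (6) for $i\in K$ say that $x_K'=h(0)$. Equations (7) for $i\notin K$ say that $x^*=G(0)$ and $x'=G(x_K')$. So the product of the braces is the indicator of the single pair

$$
(x^*,x')=\bigl(G(0),\,G(h(0))\bigr).
$$

This pair lies in the range of summation: $0\preceq h(0)\preceq h(x_A)=x_K$ gives $G(0)\preceq G(h(0))\preceq x$, and $G$ leaves the coordinates before $k$ at their observed values. Therefore

$$
\Phi(F)=F_{p+1}(G(h(0)))-F_{p+1}(G(0))=g(h(0))-g(0). \qquad\square
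$$

## Appendix B. Proof of Property 2

By (1), $O=\bigcap_{i=1}^{p+1}\{F_i(x)=x_i\}$. By Assumption 1, $F_i(z^{(i)})\le F_i(x)$ for $i\in I$. If $x_i=0$ for some $i\in I$, both sides of the claim therefore vanish.

Otherwise, for each $i\in I$, the event $\{F_i(z^{(i)})=1\}$ is contained in $\{F_i(x)=x_i\}$ and replaces it when intersected with $O$. Assumption 3, applied to the numerator and the denominator, gives

$$
\mathbb E\Bigl\{\prod_{i\in I}F_i(z^{(i)})\Bigm| O\Bigr\}
=\frac{\prod_{i\in I}\pi_i(z^{(i)})\,\prod_{i\notin I}\Pr\{F_i(x)=x_i\}}{\prod_{i\in I}\pi_i(x)\,\prod_{i\notin I}\Pr\{F_i(x)=x_i\}}
=\prod_{i\in I}r_i(z^{(i)}). \qquad\square
$$

## Appendix C. Proof of Theorem 1

Part (a) is the law of total probability, since $E$ is a function of $(X,Y)$.

For (b), each summand of (3) has exactly one factor for each $i\in\{k,\dots,p+1\}$, and that factor is affine in the values $t_i(z)$ with $z\preceq x$. So $\Phi(F)$ is a linear combination of the products in Property 2, and Properties 1 and 2 give

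$$
\mathbb E(\mathcal C\mathcal R\mid O)=\mathbb E\{\Phi(F)\mid O\}=\Phi(r).
$$

For (c), exchanging the labels $0$ and $1$ does not affect whether $g$ or $g\circ h$ is constant, so it preserves $\mathcal C$ and $\mathcal R$. The new response functions are $\tilde F_i(z)=1-F_i(1-z)$. They satisfy Assumptions 1–3 whenever the $F_i$ do, so (b) applies to them. $\square$

## Appendix D. Proof of Corollary 1

Replace $r$ by $F$ in (4) and fix an individual in $O$. As in Appendix A, the product over $D$ is the indicator of $z=G(z_K)$, and the bracket equals $\mathbf 1\{z_K=h(0)\}-\mathbf 1(z_K=0)$. Both $G(h(0))$ and $G(0)$ lie in the range of summation. The sum is therefore $g(h(0))-g(0)$, which equals $\mathcal C\mathcal R$ by (5). Taking the conditional expectation given $O$ and applying Property 2 to each monomial yields (4). $\square$
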